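# Following the Flattened Leader with a Homogeneous Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotłowski, Grünwald and De Rooij (2010) proved that a "flattened" maximum likelihood strategy has log loss regret $(k/2)\log n+O(1)$ relative to a $k$-parameter exponential family. Their result covers every bounded sequence whose running mean eventually stays away from the boundary of the parameter space.

We give a short proof of this theorem, including its lower bound and the uniformity of its constant. The proof treats the maximized log-likelihood as a function of two variables, the sum of the outcomes and their number. The flattened prediction can be written exactly in terms of the first two derivatives of this function, and its homogeneity controls the error terms. The same calculation shows that for i.i.d. data the regret formula holds almost surely if and only if the variance is finite. The original almost-sure result assumed four moments.

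## 1 Introduction

In sequential prediction with log loss, a forecaster who has seen $x^n=x_1,\dots,x_n$ announces a density $P(\cdot\mid x^n)$ and is then charged $-\log P(x_{n+1}\mid x^n)$. The *regret* is the amount by which the total charge exceeds that of the best element of a model $\mathcal M$, chosen with hindsight. For a $k$-parameter exponential family, the Bayesian and normalized maximum likelihood strategies have regret $(k/2)\log n+O(1)$ on sequences whose mean remains in a compact part of the parameter space. This rate is optimal (Grünwald, 2007).

It is usually cheaper to "follow the leader", that is, to predict with the current maximum likelihood (ML) estimate. When the model is wrong, however, this changes the coefficient of $\log n$ (Grünwald & De Rooij, 2005). Grünwald and Kotłowski (2010) repaired the defect, for $k=1$ and in expectation, by multiplying the ML density by a quadratic factor. Kotłowski, Grünwald and De Rooij (2010), henceforth KGR, showed that the resulting *flattened* ML strategy attains the optimal rate for all $k$ and for bounded individual sequences. This is their Theorem 11, which we reprove as Theorem 7 below.

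KGR argue through the Kullback-Leibler (KL) divergence. One proposition converts log-likelihood ratios into divergences, and a second approximates a divergence by a quadratic form. Both are applied to show that the regret is close to a modified regret. Both are then applied again to expand the increments of the modified regret. Each application needs its own estimate of the distance between two estimators.

We replace all of this by one observation. Let $L(s,t)$ be the maximized log-likelihood of $t$ outcomes with sum $s$, leaving out the carrier. Observing $x$ moves $(s,t)$ by $v=(x,1)$. Apart from the carrier and a known normalizer, the flattened density at $x$ is *exactly*

$$e^{\partial_vL}\left(1+\tfrac12\partial_v^2L\right).$$

Its logarithm therefore agrees to second order with the increment of $L$, and the losses telescope. Since $L$ is homogeneous of degree one, its $j$-th derivatives have order $t^{1-j}$. The case $j=3$ bounds the Taylor remainder, $j=2$ bounds the error in linearizing the logarithm, and $j=1$ accounts for the smoothing of the estimator. No divergence, modified regret or distance between estimators is needed.

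**Related Work** The closest work is the proof of KGR, which is the only earlier proof of the theorem that we know of. From it we keep the round-by-round accounting, the linearization of $\log(1+u)$, and the insight that flattening cancels a second-order term. Azoury and Warmuth (2001) analyze on-line density estimation in exponential families through convex duality and Bregman divergences. The view of the leader as the gradient of a homogeneous potential is standard in online linear optimization (Abernethy et al., 2014; Huang et al., 2017). Our $L$ is such a potential, for gains that are linear in $(x,1)$. What we add is the identification of the flattening term with its second derivative, and the proof by scaling that results. Kotłowski and Grünwald (2011) obtain the optimal rate for a different strategy, sequential normalized maximum likelihood, which we return to in Section 4.

Section 2 fixes the setting, and Section 3 contains the whole proof of the main theorem. Section 4 illustrates it for the Bernoulli model. Section 5 determines how far boundedness can be relaxed, and Section 6 concludes.

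## 2 Notation and Definitions

**Definition 1 (Exponential family)** *Let $\mathcal X\subseteq\mathbb R^k$, let $h\ge0$ be a function on $\mathcal X$ (the* carrier*), and put $\psi(\eta)=\log\int e^{\eta^Tx}h(x)\,dx$, with a sum for countable $\mathcal X$. The exponential family $\mathcal M$ consists of the densities $e^{\eta^Tx-\psi(\eta)}h(x)$ with $\eta\in\Theta_{\rm nat}=\{\eta:\psi(\eta)<\infty\}$. It is* regular *if $\Theta_{\rm nat}$ is nonempty and open, and $h(x)\,dx$ is not concentrated on an affine hyperplane.*

As in KGR, all families are regular and written in this canonical form. For a general sufficient statistic $\phi$, replace $x$ by $\phi(x)$ everywhere except in the arguments of $h$ and of the densities.

We use only the following textbook facts about exponential families (Barndorff-Nielsen, 1978). The function $\psi$ is smooth and convex, and $\nabla\psi$ and $\nabla^2\psi$ are the mean and covariance of $X$. The map $\nabla\psi$ is a smooth diffeomorphism from $\Theta_{\rm nat}$ onto the *mean value parameter space* $\Theta$, which is the interior of the convex hull of the support of $h(x)\,dx$. Its inverse $\eta(\mu)$ has as Jacobian the inverse covariance matrix, which equals the Fisher information $I(\mu)$. We write $P_\mu$ for the density with mean $\mu$, so that

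$$\log\frac{P_\mu(x)}{h(x)}=\eta(\mu)^Tx-\psi(\eta(\mu)).\tag{1}$$

Outcomes are understood to satisfy $h(x)>0$ and to lie in the closure $\overline\Theta$. This removes only a null set from $\mathcal X$, and without it the regret and the strategy below would not be defined for all sequences.

**Definition 2 (ML estimators)** *Given $x_0\in\Theta$ and a real number $n_0>0$, the* ordinary *and* smoothed *ML estimators are*

$$\hat\mu_n=\frac1n\sum_{i=1}^nx_i,\qquad \hat\mu_n^\circ=\frac{n_0x_0+\sum_{i=1}^nx_i}{t_n},\qquad\text{where } t_n=n+n_0 .$$

**Definition 3 (Regret)** *The regret of a strategy $P$ on $x^n$ is*

$$\mathcal R(P,x^n)=\sup_{\mu\in\Theta}\sum_{i=1}^n\log P_\mu(x_i)-\sum_{i=0}^{n-1}\log P(x_{i+1}\mid x^i).$$

**Definition 4 (Ineccsi subsets and sequences; Grünwald, 2007)** *A set $\Theta_0$ is* ineccsi *if it has nonempty interior and its closure is a compact subset of $\Theta$. A $\Theta_0$-*sequence *is one for which there is an $m\ge1$ with $\hat\mu_n\in\Theta_0$ for all $n\ge m$.*

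The model $\mathcal M$ and the number $n_0$ are fixed throughout. Statements about the regret concern $n\ge m$, since for smaller $n$ the likelihood may be unbounded.

## 3 Optimal Regret of the Flattened ML Strategy

**Definition 5 (Flattened ML strategy; KGR)** *With $\mu=\hat\mu_n^\circ$,*

$$P_{\rm FML}(x\mid x^n)=P_\mu(x)\,\frac{t_n+\frac12(x-\mu)^TI(\mu)(x-\mu)}{t_n+\frac k2}.$$

This is a probability density, because the quadratic form is nonnegative and has mean $\operatorname{Tr}(I(\mu)I(\mu)^{-1})=k$ under $P_\mu$.

For $z=(s,t)$ with $t>0$ and $s/t\in\Theta$, define the potential

$$L(z)=\max_{\eta\in\Theta_{\rm nat}}\ \{\eta^Ts-t\psi(\eta)\}.$$

The objective is concave and is stationary at $\eta(s/t)$. The maximum is therefore attained there, and $L$ is smooth. We write $\partial_v$ for the derivative in the direction $v\in\mathbb R^{k+1}$.

**Lemma 6** *Let $z=(s,t)$, $\mu=s/t$ and $v=(x,1)$. Then*

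$$\partial_vL(z)=\eta(\mu)^Tx-\psi(\eta(\mu)),\qquad \partial_v^2L(z)=\frac{(x-\mu)^TI(\mu)(x-\mu)}{t}.\tag{2}$$

*For every compact $K\subset\Theta$ there is a constant $C_K$ such that, whenever $\mu\in K$,*

$$|\partial_v^jL(z)|\le C_K\|v\|^j\,t^{1-j},\qquad j=0,1,2,3.\tag{3}$$

**Proof:** By stationarity, the variation of the maximizer contributes nothing to the first derivative of $L$. This gives the first formula in (2). Its right-hand side has gradient $I(\mu)(x-\mu)$ with respect to $\mu$, and $\partial_v(s/t)=(x-\mu)/t$. The chain rule gives the second formula.

Since $L(cz)=cL(z)$ for $c>0$, we have $\partial_v^jL(s,t)=t^{1-j}\,\partial_v^jL(\mu,1)$. The partial derivatives of $L$ up to order three are bounded on the compact set $K\times\{1\}$, and (3) follows. ■

**Theorem 7 (KGR, Theorem 11)** *Let $\mathcal M$ be a $k$-dimensional exponential family, let $\Theta_0$ be ineccsi, and let $x_0\in\Theta_0$. Suppose that $\hat\mu_n\in\Theta_0$ for all $n\ge m$, and that $\|x_i\|\le B$ for all $i\ge1$. Then*

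$$\Big|\mathcal R(P_{\rm FML},x^n)-\frac k2\log n\Big|\le C\qquad\text{for all } n\ge m,$$

*where $C$ depends only on $B$, $\Theta_0$ and $m$.*

**Proof:** We first choose $K$. Put $\lambda=n_0/t_m$, and let $K$ be the convex hull of $\overline{\Theta}_0$ and of the points $\lambda a+(1-\lambda)b$ with $a\in\overline{\Theta}_0$, $b\in\overline\Theta$ and $\|b\|\le B$. These points lie in $\Theta$, because $\Theta$ is open and convex and $\lambda>0$. So $K$ is a compact convex subset of $\Theta$, determined by $B$, $\Theta_0$ and $m$. It contains every $\hat\mu_n^\circ$: this point lies between $x_0$ and $\hat\mu_n$ if $n\ge m$, and between $x_0$ and $\lambda x_0+(1-\lambda)\hat\mu_n$ if $1\le n<m$.

Put $v_i=(x_i,1)$ and $z_n=n_0v_0+v_1+\dots+v_n=t_n(\hat\mu_n^\circ,1)$. The convex cone $\{(s,t):t>0,\ s/t\in K\}$ contains all $z_n$, and also $z_n-z_0=n(\hat\mu_n,1)$ for $n\ge m$. Hence (3) holds on all segments between these points. The implied constants below depend only on $K$.

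Consider round $i\ge0$, and write $v=v_{i+1}$ and $\xi_i=\frac12\partial_v^2L(z_i)\ge0$. By (1) and (2), Definition 5 reads

$$\log\frac{P_{\rm FML}(x_{i+1}\mid x^i)}{h(x_{i+1})}=\partial_vL(z_i)+\log(1+\xi_i)-\log\Big(1+\frac k{2t_i}\Big).\tag{4}$$

Taylor's theorem and (3) with $j=3$ give

$$L(z_{i+1})-L(z_i)=\partial_vL(z_i)+\xi_i+O\big(\|v\|^3/t_i^2\big).\tag{5}$$

Now $|\log(1+u)-u|\le u^2/2$ for $u\ge0$, and $\xi_i=O(\|v\|^2/t_i)$ by (3) with $j=2$. As $\|v\|\ge1$, comparing (4) with (5) yields

$$\log\frac{P_{\rm FML}(x_{i+1}\mid x^i)}{h(x_{i+1})}=L(z_{i+1})-L(z_i)-\frac k{2t_i}+O\big(\|v\|^4/t_i^2\big).$$

Sum over $i<n$, and subtract the result from $\sup_\mu\sum_{i=1}^n\log\big(P_\mu(x_i)/h(x_i)\big)=L(z_n-z_0)$:

$$\mathcal R(P_{\rm FML},x^n)=\big[L(z_n-z_0)-L(z_n)+L(z_0)\big]+\frac k2\sum_{i=0}^{n-1}\frac1{t_i}+O\Big(\sum_{i=0}^{n-1}\frac{\|v_{i+1}\|^4}{t_i^2}\Big).\tag{6}$$

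The bracket is $O(1)$, by the mean value theorem and (3) with $j=1$ and $j=0$. The first sum is $\log n+O(1)$. The second sum is at most $(1+B^2)^2\sum_{i\ge0}t_i^{-2}<\infty$. ■

## 4 Example: the Bernoulli Model

For $\mathcal X=\{0,1\}$ and $h=1$, the variable $s$ counts the ones, and

$$L(s,t)=s\log s+(t-s)\log(t-s)-t\log t .$$

Observing a one is a step in the direction $v=(1,1)$, along which $t-s$ is constant. Thus

$$\partial_vL=\log\frac st,\qquad \partial_v^2L=\frac1s-\frac1t,\qquad \partial_v^3L=\frac1{t^2}-\frac1{s^2}.$$

When $s/t$ is bounded away from $0$ and $1$, these have the orders $1$, $1/t$ and $1/t^2$ stated in (3). At $(s,t)=z_n$, formula (4) becomes

$$P_{\rm FML}(1\mid x^n)=\frac st\cdot\frac{1+\frac1{2s}-\frac1{2t}}{1+\frac1{2t}}=\frac{s+\frac12(1-s/t)}{t+\frac12}.$$

As $n_0\to0$, this is the rule that KGR derive for this model.

One could instead predict in proportion to $h(x)e^{L(z+v)-L(z)}$, using the whole increment of the potential. This is the smoothed form of the last-step minimax, or sequential normalized maximum likelihood, strategy (Takimoto & Warmuth, 2000; Kotłowski & Grünwald, 2011). The flattened leader can be read as a second-order approximation to it, whose normalizer is $1+k/(2t)$ in every exponential family.

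## 5 Unbounded Outcomes and the Stochastic Case

The bound $B$ entered Section 3 only in the choice of $K$ and in the last sentence of the proof. We now show that the series in (6) is exactly what decides whether the regret formula holds. In this section $x_0\in\Theta$ is arbitrary, and constants may depend on the sequence.

**Proposition 8** *Let $x_1,x_2,\dots$ be a $\Theta_0$-sequence. If $\sum_n\|x_n\|^4/n^2<\infty$, then*

$$\mathcal R(P_{\rm FML},x^n)=\frac k2\log n+O(1).\tag{7}$$

*Otherwise, $\mathcal R(P_{\rm FML},x^n)-\frac k2\log n\to+\infty$.*

**Proof:** Let $K$ be the convex hull of $\overline\Theta_0$ and the points $\hat\mu_0^\circ=x_0,\hat\mu_1^\circ,\dots,\hat\mu_m^\circ$. It is a compact convex subset of $\Theta$ that contains $\Theta_0$ and every $\hat\mu_n^\circ$. So (4)–(6) hold as before, and (6) gives the first claim.

For the second claim, sum (4) without linearizing $\log(1+\xi_i)$. The bracket in (6) is still bounded, so

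$$\mathcal R(P_{\rm FML},x^n)=\frac k2\log n+\sum_{i=0}^{n-1}e_i+O(1),$$

where

$$e_i=L(z_{i+1})-L(z_i)-\partial_{v_{i+1}}L(z_i)-\log(1+\xi_i).$$

Fix $i$ and write $x=x_{i+1}$, $v=v_{i+1}$, $t=t_i$ and $d=x-\hat\mu_i^\circ$. Below, $A$, $c_j$ and $C_j$ are positive constants independent of $i$.

For $\theta\in[0,1]$, the mean $\mu_\theta\in K$ corresponding to $z_i+\theta v$ satisfies $x-\mu_\theta=td/(t+\theta)$. By (2),

$$\tfrac12\partial_v^2L(z_i+\theta v)=\Big(\frac t{t+\theta}\Big)^3\frac{d^TI(\mu_\theta)d}{2t}\ge c_1\xi_i,$$

because $t\ge n_0$ and the eigenvalues of $I$ on $K$ lie between two positive constants. Taylor's theorem now gives $e_i\ge c_1\xi_i-\log(1+\xi_i)$. Hence $e_i\ge1$ whenever $\xi_i$ exceeds a suitable constant $A$.

If $\xi_i\le A$, then $\xi_i-\log(1+\xi_i)=\int_0^{\xi_i}\frac u{1+u}\,du\ge\xi_i^2/(2+2A)$. By (5),

$$e_i\ge\frac{c_2\|d\|^4-C_1\|v\|^3}{t^2}\ge\frac{c_3\|x\|^4-C_2}{t^2},$$

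where the last step holds because $\|d\|$ and $\|v\|$ differ from $\|x\|$ by bounded amounts.

In both cases $e_i\ge\min\{1,\,c_3\|x_{i+1}\|^4/t_i^2\}-C_2/t_i^2$. A divergent series of nonnegative terms still diverges when its terms are capped at $1$. Therefore $\sum_{i<n}e_i\to+\infty$. ■

For i.i.d. outcomes with a finite fourth moment, the series in Proposition 8 has finite expectation. Together with the strong law of large numbers, this already gives Theorem 14 of KGR. The truncation used in Kolmogorov's proof of the strong law gives the exact moment condition.

**Theorem 9** *Let $X,X_1,X_2,\dots$ be i.i.d. outcomes with $E[X]\in\Theta$, from a distribution that need not belong to $\mathcal M$. If $E\|X\|^2<\infty$, then (7) holds almost surely. If $E\|X\|^2=\infty$, then $\mathcal R(P_{\rm FML},X^n)-\frac k2\log n\to+\infty$ almost surely.*

**Proof:** Let $\Theta_0\subset\Theta$ be a closed ball centered at $E[X]$. By the strong law, the outcomes almost surely form a $\Theta_0$-sequence. Put $Y=\|X\|^2$ and $Y_n=\|X_n\|^2$. By Proposition 8, it remains to decide whether $\sum_nY_n^2/n^2$ converges.

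Suppose $E[Y]<\infty$. Then $\sum_n\Pr(Y_n>n)<\infty$, so by the Borel-Cantelli lemma, almost surely $Y_n\le n$ for all large $n$. Since $\sum_{n\ge y}n^{-2}\le2/y$ for $y>0$,

$$E\Big[\sum_n\frac{Y_n^2\,\mathbf 1\{Y_n\le n\}}{n^2}\Big]=E\Big[Y^2\sum_{n\ge\max(Y,1)}\frac1{n^2}\Big]\le2E[Y]<\infty .$$

The series therefore converges almost surely.

Suppose $E[Y]=\infty$. Then $\sum_n\Pr(Y_n>n)=\infty$. By the second Borel-Cantelli lemma, almost surely infinitely many terms of the series exceed $1$, so it diverges. ■

## 6 Conclusion

The ML prediction and its flattening are given by the first and second derivatives of a single homogeneous function, the maximized log-likelihood. With this observation, the regret theorem of KGR follows from a Taylor expansion and a telescoping sum (Theorem 7). The error term of that sum also identifies the $\Theta_0$-sequences on which the formula $(k/2)\log n+O(1)$ is valid (Proposition 8). For i.i.d. data, finite variance is necessary and sufficient (Theorem 9).
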